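# Sensitivity of pseudo-convex gradient flows and the global discrete error of prediction correction algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-correction algorithms for pseudo-convex optimization can be read as discretizations of the gradient flow. Without convexity, however, the classical error bounds grow exponentially with the time horizon $T$. This paper determines when that growth is real. If the Hessian is $\nu$-Hölder continuous and the gradient is bounded on the initial sublevel set, we prove that a pseudo-convex flow amplifies perturbations by only $O(T^{1+1/\nu})$, in every dimension. If the gradient is also Lipschitz, the algorithm with the trapezoidal adjustment coefficient $1/2$ and step size $h$ has global error $O(T^{2+1/\nu}h^{1+\nu})$. For the class with unit constants, large $T$ and dimension at least two, this is optimal among all deterministic algorithms, jointly in $h$ and $T$, whenever it is below the trivial bound $T$. Without the assumption on the Hessian the answer changes: on the corresponding class, a small error $\epsilon$ costs $\epsilon^{-1}e^{T/2+O(\sqrt T)}$ deterministic queries, and randomized algorithms also need exponentially many.

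**Keywords:** Prediction correction algorithm; Pseudo-convex gradient flow; Global discrete error; Trapezoidal formula; Oracle complexity

## 1 Introduction

This paper studies the gradient flow

$$\dot x(t)=-\nabla f(x(t)),\qquad x(0)=x^0,\tag{1}$$

of a smooth pseudo-convex function $f:\mathbb R^n\to\mathbb R$. Such functions have convex sublevel sets and no spurious stationary points [1, 2], but their Hessians can have negative eigenvalues. Two trajectories of (1) can therefore move apart.

Li, Han, Wang and Cai [3] recently studied a family of prediction-correction algorithms indexed by an adjustment coefficient $\beta$. It contains gradient descent ($\beta=0$), the extra-gradient algorithm [4] ($\beta=1$) and the explicit trapezoidal formula ($\beta=\frac12$). Their experiments favour coefficients near $\frac12$, which they attribute to the smaller global discrete error of the trapezoidal formula. Optimization runs over long horizons, while the classical error bound contains a factor $e^{LT}$, where $L$ is the Lipschitz constant of $\nabla f$ [5]. That bound says nothing beyond times of order $\log(1/h)$. This leaves two questions. Can a pseudo-convex flow be followed for a long time at a reasonable cost? If so, is the trapezoidal coefficient the best way to follow it?

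Comparisons between optimization algorithms and (1) are common [6, 7], but long-time estimates need additional structure. Convex flows are nonexpansive, and there the implicit Euler method has an error bound uniform in time [8, 9]. Shadowing results use strong convexity or hyperbolicity [10]. For nonconvex functions, Elkabetz and Cohen [11] control the error through the exponential of the integrated negative curvature, and show that gradient descent can require exponentially small steps. Estimates of this type remain exponential on pseudo-convex functions, as Subsection 2.2 shows. For general differential equations on a fixed interval, the optimal orders of convergence are known [12, 13], with constants that depend on the interval.

The closest geometric result is due to Moreau [14]; see also [15] for steepest descent curves of quasi-convex functions. It implies that two trajectories do not separate when they are compared *at equal values of $f$*. It does not control the times at which these values are reached, and this delay is the quantity we estimate.

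The main contributions are the following.

- For pseudo-convex functions with a Hölder continuous Hessian, we replace the exponential factor by a polynomial (Theorem 1). If the Hessian is $M$-Lipschitz, the flow map $\Phi_T$ satisfies
$$\|D\Phi_T(x)\|\le 14+7MT^2\|\nabla f(\Phi_T(x))\|.$$
When the gradient is also bounded and Lipschitz, this gives error bounds polynomial in $T$ for prediction-correction algorithms and perturbed flows. For a Lipschitz Hessian it gives one for stochastic gradient descent too (Theorem 2 and Corollary 1).
- On the class with unit bounds on the gradient, the Hessian and its Hölder constant, we determine the best error of any deterministic algorithm up to constant factors, for $n\ge2$ and large $T$ (Theorem 4). For a Lipschitz Hessian and $N$ queries it is $\Theta(\min\{T,T^5/N^2\})$. The coefficient $\beta=\frac12$ attains the nontrivial term, and no other fixed coefficient does.
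- With only a Lipschitz gradient, which is the smoothness assumed in [3], following the flow is exponentially hard for every algorithm. For bounded gradients, $n\ge2$ and deterministic algorithms, the exponent is exactly half the classical one (Theorems 3 and 5).

These results concern the accuracy with which (1) is followed, not the number of iterations needed to minimize $f$.

Section 2 collects the notation and explains the idea. Section 3 proves the upper bounds, with a Hölder Hessian in Subsection 3.1 and without it in Subsection 3.2. Section 4 constructs worst-case examples and proves the lower bounds. Section 5 concludes.

## 2 Preliminaries

### 2.1 Basic notions and properties

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. A differentiable function $f$ is *pseudo-convex* if $\nabla f$ is pseudo-monotone, that is,

$$\langle\nabla f(x),y-x\rangle\ge0\quad\Longrightarrow\quad\langle\nabla f(y),y-x\rangle\ge0 .$$

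By [16], this agrees with the definition in [1].

**Lemma 1** ([1, 2]). *A differentiable function $f:\mathbb R^n\to\mathbb R$ is pseudo-convex if and only if its sublevel sets are convex and each of its stationary points is a global minimizer. In that case $f(y)\le f(x)$ implies $\langle\nabla f(x),y-x\rangle\le0$.*

Let $\Phi_t(x)$ be the solution of (1) at time $t$ with initial point $x$. The set $\mathcal S=\{x:f(x)\le f(x^0)\}$ is convex and is mapped into itself by $\Phi_t$ for $t\ge0$.

**Assumption 1.**

(i) $f$ is pseudo-convex and $\nabla f$ is $L$-Lipschitz continuous.

(ii) $\|\nabla f\|\le G$ on $\mathcal S$.

If $f$ has a stationary point, as is assumed in [3], then (i) and the descent lemma give (ii) with $G=\sqrt{2L(f(x^0)-\min f)}$.

Under (i), the flow exists for all real times. Along a trajectory, $g(t)=\|\nabla f(x(t))\|$ satisfies $|\dot g|\le Lg$ almost everywhere, so

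$$g(t)\le e^{L|t-t'|}g(t').\tag{2}$$

**Assumption 2.** $f$ is twice differentiable and, for some $\nu\in(0,1]$ and $M>0$,

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu\qquad\forall x,y\in\mathbb R^n.$$

Under Assumption 2 we put

$$p=1+\frac1\nu,\qquad \lambda(x)=\big(pM^{1/\nu}\|\nabla f(x)\|\big)^{1/p}.\tag{3}$$

For $\nu=1$ these are $p=2$ and $\lambda=\sqrt{2M\|\nabla f\|}$.

Optimality is stated for normalized classes. Let $\mathcal P_0$ consist of the pseudo-convex functions on $\mathbb R^n$ that have a minimizer, a $1$-Lipschitz gradient, and $\|\nabla f\|\le1$ everywhere. For $\nu\in(0,1]$, let $\mathcal P_\nu\subset\mathcal P_0$ consist of those that satisfy Assumption 2 with $M=1$. By rescaling, the results apply to the constants $G$, $L$ and $M=L^{1+\nu}G^{-\nu}$, with $T$ replaced by $LT$ and errors multiplied by $G/L$.

An algorithm receives $x^0$ and $T$, queries $(f,\nabla f)$ at no more than $N$ adaptively chosen points, and outputs a point $\hat x$. Define

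$$E_\nu(N,T)=\inf_{\text{deterministic algorithms}}\ \sup_{f\in\mathcal P_\nu,\ x^0\in\mathbb R^n}\|\hat x-\Phi_T(x^0)\|.$$

Define $E^{\rm ran}_\nu(N,T)$ in the same way, using randomized algorithms and the expected error. The output $\hat x=x^0$ shows that $E_\nu(N,T)\le T$.

### 2.2 Motivation

For any points $x^0,\dots,x^\ell$ and $h=T/\ell$, we have the standard identity [5]

$$x^\ell-\Phi_T(x^0)=\sum_{k=0}^{\ell-1}\Big[\Phi_{T-(k+1)h}(x^{k+1})-\Phi_{T-(k+1)h}\big(\Phi_h(x^k)\big)\Big].\tag{4}$$

The global error is thus the sum of the local errors, each amplified by the flow.

The usual estimate of this amplification is $\exp\big(-\int\lambda_{\min}(\nabla^2f(x(t)))\,dt\big)$. It is too weak here. For the pseudo-convex function $f(x_1,x_2)=x_1+\frac12\sin x_1$, it grows exponentially in $T$, although $\|D\Phi_T\|\le3$.

Instead we split a perturbation into a part tangent to the level set and a shift in time, as in the theory of orbital stability [17]. The tangent part cannot grow. It can produce a large time shift, but only where the gradient is small. That shift becomes a large displacement only if the gradient later becomes large again. With a Lipschitz gradient, the flow can slow down and recover exponentially fast. With a Hölder Hessian, pseudo-convexity forces the recovery to be slow.

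## 3 Global discrete error of prediction correction algorithms

This section has two subsections, one for each smoothness assumption. Both concern the constant step size iteration of [3], run up to a prescribed time.

> **Algorithm 1 (prediction correction with coefficient $\beta$):**
>
> **Step 0:** Choose $\beta\in[0,1]$ and an integer $\ell$ such that $h=T/\ell\le\frac1{4L}$. Set $k=0$.
>
> **Step 1:** If $k=\ell$, output $x^\ell$.
>
> **Step 2:** Compute
> $$z^k=x^k-h\nabla f(x^k),\qquad x^{k+1}=x^k-h\big(\nabla f(x^k)-\beta(\nabla f(x^k)-\nabla f(z^k))\big).$$
> Increase $k$ by one and return to Step 1.

We first record its local error.

**Lemma 2.** *Suppose that Assumption 1 holds, and let $g_k=\|\nabla f(x^k)\|$. Then all iterates lie in $\mathcal S$. The points $x^{k+1}$ and $\Phi_h(x^k)$ are within distance $\frac43hg_k$ of $x^k$, and*

$$\|x^{k+1}-\Phi_h(x^k)\|\le\tfrac53Lh^2g_k.\tag{5}$$

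*If Assumption 2 also holds, then*

$$\|x^{k+1}-\Phi_h(x^k)\|\le hg_k\Big(|\beta-\tfrac12|Lh+L^2h^2+2Mg_k^\nu h^{1+\nu}\Big).\tag{6}$$

***Proof.*** Write $x=x^k$, $v=\nabla f(x)$ and $g=g_k$. We have $x^{k+1}=x-hd$ with $\|d-v\|\le Lhg\le g/4$. The descent lemma gives

$$f(x^{k+1})\le f(x)-\tfrac34hg^2+\tfrac{25}{32}Lh^2g^2\le f(x).$$

By (2), $\|\Phi_t(x)-x\|\le\frac43tg$ for $0\le t\le h$, and hence

$$\|\Phi_t(x)-(x-tv)\|\le\tfrac23Lt^2g.\tag{7}$$

This proves every assertion up to (5).

Under Assumption 2, write $\nabla f(x-tv)=v-t\nabla^2f(x)v+r(t)$, where $\|r(t)\|\le M(tg)^{1+\nu}$. Then

$$x^{k+1}-\Phi_h(x)=(\beta-\tfrac12)h^2\nabla^2f(x)v-\beta h\,r(h)+\int_0^h\!r(t)\,dt+\int_0^h\!\big(\nabla f(\Phi_t(x))-\nabla f(x-tv)\big)dt.$$

By (7), the last integral has norm at most $\frac29L^2h^3g$. This gives (6). ∎

### 3.1 Global discrete error: Hölder Hessian case

The next lemma says that negative curvature requires a large gradient. It is a quantitative form of the classical second-order condition for quasi-convexity [18], and its proof follows that of Glaeser's inequality [19].

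**Lemma 3.** *Let $f$ be pseudo-convex and satisfy Assumption 2. Then $\nabla^2f(x)+\lambda(x)I$ is positive semidefinite. Moreover, $\langle\nabla^2f(x)v,v\rangle\ge0$ whenever $v\perp\nabla f(x)$.*

***Proof.*** Let $\|v\|=1$ and $\varphi(t)=f(x+tv)$, and suppose that $\varphi''(0)=-\gamma<0$. Put $r=(\gamma/M)^{1/\nu}$. Integrating $\varphi''(t)\le-\gamma+M|t|^\nu$ gives

$$\varphi'(r)\le\varphi'(0)-\frac{\gamma r}p,\qquad\varphi'(-r)\ge\varphi'(0)+\frac{\gamma r}p.$$

Pseudo-monotonicity excludes $\varphi'(-r)>0>\varphi'(r)$. Hence $|\varphi'(0)|\ge\gamma r/p$, that is,

$$\gamma^p\le pM^{1/\nu}|\langle\nabla f(x),v\rangle|.$$

Both claims follow. ∎

The following theorem is the central estimate. It involves neither the dimension nor $L$, and it uses the gradient only at the end of the trajectory.

**Theorem 1.** *Let $f$ be pseudo-convex and satisfy Assumption 2. If the trajectory starting from $x$ exists on $[0,T]$, then*

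$$\|D\Phi_T(x)\|\le(2p+3)\Big(1+\frac{T\,\lambda(\Phi_T(x))}p\Big)^p.\tag{8}$$

***Proof.*** Put $x(t)=\Phi_t(x)$, $H(t)=\nabla^2f(x(t))$ and $g(t)=\|\nabla f(x(t))\|$. We must bound $\|e(T)\|$, where $\dot e=-He$ and $\|e(0)\|=1$.

If $g(0)=0$, then $H$ is constant and positive semidefinite by Lemma 3, so $\|e(T)\|\le1$. Otherwise $g>0$ on $[0,T]$, by uniqueness of solutions. Let $\mathbf n=\nabla f(x(t))/g$, write $e=\eta\mathbf n+v$ with $v\perp\mathbf n$, and set

$$a=\langle H\mathbf n,\mathbf n\rangle,\qquad b=\langle H\mathbf n,v\rangle,\qquad d=\langle Hv,v\rangle.$$

Differentiating $\nabla f(x(t))$ gives $\dot g=-ag$ and $\dot{\mathbf n}=-H\mathbf n+a\mathbf n$. Since $\eta=\langle e,\mathbf n\rangle$ and $\|v\|^2=\|e\|^2-\eta^2$, we obtain

$$\dot\eta=-a\eta-2b,\qquad\frac d{dt}\|v\|^2=-2d.\tag{9}$$

Lemma 3 gives $d\ge0$. Therefore

$$\|v\|\le1,\qquad\int_0^Td(t)\,dt\le\tfrac12.\tag{10}$$

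We next control the speed. Let $u(t)=1/\lambda(x(t))$. By (3), $u^pg$ is constant, so $a=p\dot u/u$. Lemma 3 gives

$$a+\frac1u=\frac{p\dot u+1}u\ge0.$$

With $U=u(T)+T/p$, it follows that

$$u(t)\le U,\qquad T\le pU,\qquad\int_0^T(p\dot u+1)\,dt\le pU.\tag{11}$$

It remains to estimate the coupling term $b$. Since $v\perp\mathbf n$, we have $b=\langle(H+u^{-1}I)\mathbf n,v\rangle$. The matrix $H+u^{-1}I$ is positive semidefinite, so the Cauchy–Schwarz inequality and $\|v\|\le1$ give

$$b^2\le\frac{p\dot u+1}u\Big(d+\frac1u\Big).$$

Applying the Cauchy–Schwarz inequality in time, and then (10) and (11), we get

$$\int_0^T|b|u^p\,dt\le\Big(\int_0^T(p\dot u+1)\,dt\Big)^{1/2}\Big(\int_0^T\big(u^{2p-1}d+u^{2p-2}\big)dt\Big)^{1/2}\le\big(p+\tfrac12\big)U^p.$$

The first equation in (9) says that $\frac d{dt}(\eta u^p)=-2bu^p$. Hence $|\eta(T)|\,u(T)^p\le(2p+2)U^p$, and

$$\|e(T)\|\le1+|\eta(T)|\le(2p+3)\big(U/u(T)\big)^p.$$

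This is (8). ∎

**Remark 1.** For $\nu=1$, the right side of (8) is at most $14+7MT^2\|\nabla f(\Phi_T(x))\|$. In this case (8) is exact apart from the factor $2p+3=7$. Indeed, $f(x)=-Mx^3/6$ is the limit of the pseudo-convex polynomials $-Mx^3/6-\varepsilon x$ as $\varepsilon\downarrow0$. For $0<x<2/(MT)$, its flow is $\Phi_T(x)=x/(1-MTx/2)$, and $\Phi_T'(x)=(1+T\lambda(\Phi_T(x))/2)^2$.

Under Assumptions 1 and 2, define

$$K=(2p+3)\Big(1+\frac Tp\big(pM^{1/\nu}G\big)^{1/p}\Big)^p.$$

Theorem 1 gives $\|D\Phi_t\|\le K$ on $\mathcal S$ for $0\le t\le T$. Since $\mathcal S$ is convex, these maps are $K$-Lipschitz on $\mathcal S$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Then the output of Algorithm 1 satisfies*

$$\|x^\ell-\Phi_T(x^0)\|\le KGT\Big(|\beta-\tfrac12|Lh+L^2h^2+2MG^\nu h^{1+\nu}\Big).$$

*In particular, for $\nu=1$ and $\beta=\frac12$,*

$$\|x^\ell-\Phi_T(x^0)\|\le7GT(2+MGT^2)(L^2+2MG)h^2.$$

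***Proof.*** Both $x^{k+1}$ and $\Phi_h(x^k)$ lie in $\mathcal S$. Each term of (4) therefore has norm at most $K$ times the right side of (6). Sum over $k$ and use $g_k\le G$. ∎

With a Lipschitz Hessian, the error of the trapezoidal algorithm thus tends to zero on all horizons $T=o(h^{-2/3})$. Theorem 1 also covers inexact gradients, with no convexity requirement on the perturbation.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $\|\nabla f\|\le G$ on $\mathbb R^n$.*

*(i) If a $C^1$ curve satisfies $y(0)=x^0$ and $\|\dot y+\nabla f(y)\|\le\varepsilon$, then $\|y(T)-\Phi_T(x^0)\|\le KT\varepsilon$.*

*(ii) Let $\nu=1$, $h=T/\ell$ and $x^{k+1}=x^k-h(\nabla f(x^k)+\zeta^k)$. Suppose that, conditionally on the past, $\zeta^k$ has mean zero and second moment at most $\sigma^2$. Then*

$$\mathbb E\|x^\ell-\Phi_T(x^0)\|\le K\sigma\sqrt{Th}+\tfrac12KT\big(LG+MK^2T\sigma^2\big)h.$$

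***Proof.*** Now $\|D\Phi_t\|\le K$ on all of $\mathbb R^n$. Part (i) follows by integrating

$$\frac d{dt}\Phi_{T-t}(y(t))=D\Phi_{T-t}(y(t))\big(\dot y+\nabla f(y)\big).$$

For (ii), variation of constants gives

$$D\Phi_t(x)-D\Phi_t(x')=-\int_0^tD\Phi_{t-s}(\Phi_s(x))\big[\nabla^2f(\Phi_s(x))-\nabla^2f(\Phi_s(x'))\big]D\Phi_s(x')\,ds.$$

So $D\Phi_t$ is $MK^3T$-Lipschitz for $t\le T$. The point $z^k=x^k-h\nabla f(x^k)$ is within $LGh^2/2$ of $\Phi_h(x^k)$. Hence the $k$-th term of (4) equals $-hD\Phi_{T-(k+1)h}(z^k)\zeta^k$ plus a remainder of norm at most $\frac12h^2(KLG+MK^3T\|\zeta^k\|^2)$. The leading terms are martingale differences, and their sum has second moment at most $K^2\sigma^2Th$. ∎

### 3.2 Global discrete error: Lipschitz gradient case

Without Assumption 2, pseudo-convexity still halves the classical exponent. The proof starts from Moreau's comparison at equal levels [14].

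**Proposition 1.** *Suppose that Assumption 1 holds. If $x\in\mathcal S$ and $\nabla f(x)\ne0$, then for every $T\ge0$,*

$$\limsup_{y\to x}\frac{\|\Phi_T(y)-\Phi_T(x)\|}{\|y-x\|}\le\frac{4Ge^{LT/2}}{\|\nabla f(x)\|}.$$

***Proof.*** Write $x(t)=\Phi_t(x)$, $y(t)=\Phi_t(y)$, $g(t)=\|\nabla f(x(t))\|$ and $\varepsilon=\|y-x\|$. The $O$-terms below refer to $\varepsilon\to0$, with $f$, $x$ and $T$ fixed.

By (2), $g$ is bounded away from zero on $[-1,T+1]$. For small $\varepsilon$ there is therefore a $C^1$ function $\sigma(t)=t+O(\varepsilon)$ on $[0,T]$ with

$$f(y(\sigma(t)))=f(x(t)),\qquad\sigma'(t)=\frac{g(t)^2}{\|\nabla f(y(\sigma(t)))\|^2}.$$

Put $v(t)=y(\sigma(t))-x(t)$. Applying Lemma 1 at both points gives

$$\frac12\frac d{dt}\|v\|^2=-\sigma'\langle\nabla f(y(\sigma)),v\rangle+\langle\nabla f(x(t)),v\rangle\le0.$$

Expansion at $t=0$ gives $\sigma(0)=\langle\nabla f(x),y-x\rangle/g(0)^2+O(\varepsilon^2)$. Thus, up to $O(\varepsilon^2)$, the vector $v(0)$ is the orthogonal projection of $y-x$ onto $\nabla f(x)^\perp$. Consequently,

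$$\|v(t)\|\le\varepsilon+O(\varepsilon^2),\qquad|\sigma'(t)-1|\le\frac{2L\varepsilon}{g(t)}+O(\varepsilon^2).$$

Also $\|y(T)-x(T)\|\le\|v(T)\|+g(T)|\sigma(T)-T|+O(\varepsilon^2)$. The upper limit in the statement is therefore at most

$$1+\frac{g(T)}{g(0)}+2L\int_0^T\frac{g(T)}{g(t)}\,dt.\tag{12}$$

By (2) and $g\le G$, we have $g(0)g(T)/g(t)\le Ge^{L\min\{t,T-t\}}$. So $g(0)$ times (12) is at most $2G+4G(e^{LT/2}-1)\le4Ge^{LT/2}$. ∎

**Theorem 3.** *Suppose that Assumption 1 holds. For every $\beta\in[0,1]$, the output of Algorithm 1 satisfies*

$$\|x^\ell-\Phi_T(x^0)\|\le20\,Gh\,e^{LT/2}.$$

***Proof.*** Terms of (4) with $g_k=0$ vanish. For the others, Lemma 2 shows that the segment from $x^{k+1}$ to $\Phi_h(x^k)$ lies in $\mathcal S$ and that $\|\nabla f\|\ge\frac23g_k$ on it. Since $\Phi_t$ is Lipschitz, we may integrate the bound of Proposition 1 along this segment. With (5), this gives

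$$\|\Phi_t(x^{k+1})-\Phi_t(\Phi_h(x^k))\|\le10LGh^2e^{Lt/2}.$$

Insert this in (4) and use $\sum_{j=0}^{\ell-1}e^{Ljh/2}\le2e^{LT/2}/(Lh)$. ∎

## 4 Worst-case examples and lower bounds

In this section, one family of functions on $\mathbb R^2$ gives lower bounds for both cases. For $n>2$, the same functions are used and the other coordinates are ignored.

A trajectory first crosses many thin layers of level sets. As in the usual adversary argument for differential equations [12], the layers that the algorithm has not queried are altered, and they push the trajectory slightly sideways. The trajectory then slows down and crosses a rounded corner of the sublevel sets, which converts this displacement into a time shift. Finally it speeds up again, and the time shift becomes a large error.

Throughout this section, $\nu\in[0,1]$ is fixed, and $c,C$, with or without subscripts, denote positive constants depending only on $\nu$.

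### 4.1 A family of pseudo-convex functions

Fix the following $C^\infty$ functions on $\mathbb R$.

- $R$ is convex, and $R(r)=\max\{r,0\}$ for $|r|\ge1$. Thus $0\le R'\le1$ and $R(r)\ge\max\{r,0\}$.
- $B$ is nonnegative, has compact support in $(0,1)$, and equals $3$ on $[\frac14,\frac34]$.
- $Z$ vanishes exactly on $(-\infty,-2]$, equals $1$ on $[0,\infty)$, and satisfies $0\le Z'\le1$.
- $\kappa(r)=1-\frac12R(2-2r)$. Thus $0\le\kappa'\le1$, $\kappa(r)=r$ for $r\le\frac12$, and $\kappa(r)=1$ for $r\ge\frac32$.

The parameters are $\theta\in(0,\theta_0]$, $\omega\in(0,\frac12]$, $\tau\in(0,1]$, an integer $m\ge1$ and a set $I\subseteq\{1,\dots,m\}$. The constant $\theta_0\le\frac14$ is chosen below. The *layers* are the intervals $Q_i=(7+(i-1)\tau,\,7+i\tau)$.

**The level sets.** Define the width

$$w(s)=\kappa\Big(\omega+\frac\omega4R\big(|s|/\omega-6\big)\Big).$$

This function is smooth, equals $\omega$ for $|s|\le5\omega$, and equals $1$ for $|s|\ge7$. It satisfies

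$$\omega\le w\le1,\quad|w'|\le\tfrac14,\quad|w^{(j)}|\le Cw^{1-j}\ \ (j=2,3),\quad w(s)\ge c(\omega+|s|)\ \ (|s|\le7).\tag{13}$$

Put $\chi=\theta(\chi_1+\chi_2)$, where

$$\chi_1(y,s)=\tau^{2+\nu}R\Big(\frac y\tau-1+\sum_{i\in I}B\Big(\frac{s-7}\tau-i+1\Big)\Big),\qquad\chi_2(y,s)=w(s)\,R\Big(\frac{y-2s}{w(s)}\Big).$$

Both functions are convex and nondecreasing in $y$.

The gradient of $(\xi,w)\mapsto wR(\xi/w)$ is $(R'(r),R(r)-rR'(r))$ with $r=\xi/w$, which is constant for $r\ge1$ and for $r\le-1$. Together with (13), this gives the second of the bounds

$$\|D^j\chi_1\|\le C\tau^{2+\nu-j},\qquad\|D^j\chi_2\|\le Cw^{1-j}\qquad(j=1,2,3).\tag{14}$$

The first follows by scaling. In particular $\|D\chi\|\le C\theta$, and we choose $\theta_0$ so that $\|D\chi\|\le\frac14$.

For $x=(x_1,y)$, let $\phi_I(x)$ be the unique solution $s$ of

$$s=x_1+\chi(y,s).\tag{15}$$

By the implicit function theorem, $\phi_I$ is smooth, with

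$$\nabla\phi_I=\frac{(1,\chi_y)}{1-\chi_s},\qquad\mu:=\|\nabla\phi_I\|^{-2}=\frac{(1-\chi_s)^2}{1+\chi_y^2}.$$

Decreasing $\theta_0$ if necessary, we have $\max\{\mu,\mu^{-1}\}\le1+C_0\theta\le2$.

**The speed.** Define

$$q(s)=w(s)^{1+\nu}\quad(\nu>0),\qquad\qquad q(s)=\kappa\Big(\theta\omega+\theta\omega R\Big(\frac{|s|-6\omega}{\theta\omega}\Big)\Big)\quad(\nu=0).$$

In both cases $0<q\le1$, $q=1$ for $|s|\ge7$, and $q$ has a constant value $q_0$ on $[-5\omega,5\omega]$. Let $\Gamma=\int_{-7}^7ds/q(s)$. From (13) and $R(r)\ge\max\{r,0\}$ we get

$$\begin{aligned}&q_0=\omega^{1+\nu},&&\Gamma\le C\omega^{-\nu}&&(\nu>0),\\&q_0=\theta\omega,&&\Gamma\le\frac{12}\theta+2\ln\frac1{\theta\omega}+28&&(\nu=0).\end{aligned}\tag{16}$$

Finally, set

$$f_I=\psi\circ\phi_I,\qquad\psi(s)=\int_0^sq(r)Z(r+7+2T)\,dr,\qquad x^0=(7+m\tau,\,0).$$

The factor $Z$ serves only to create minimizers.

**Lemma 4.** *The functions $f_I$ are $C^\infty$ and have the following properties.*

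*(i) If $\phi_\emptyset(x)\notin\bigcup_{i\in I}Q_i$, then $f_I=f_\emptyset$ near $x$.*

*(ii) There is $C_1\ge1$ such that $f_I/C_1\in\mathcal P_\nu$ if $\nu>0$, and $f_I/(1+C_1\theta)\in\mathcal P_0$ if $\nu=0$.*

***Proof.*** The terms of (15) that depend on $I$ vanish unless $s$ lies in a fixed compact subset of $\bigcup_{i\in I}Q_i$. Uniqueness of the solution of (15) gives (i).

The set $\{\phi_I\le s\}=\{(x_1,y):x_1+\chi(y,s)\le s\}$ is convex, and $\psi$ is nondecreasing. Hence $f_I$ has convex sublevel sets. Its gradient vanishes exactly where $\phi_I\le-9-2T$, and $f_I$ is minimal there. By Lemma 1, $f_I$ is pseudo-convex.

Let $J$ be the Jacobian of the Lipschitz map $(x_1,y)\mapsto(y,\phi_I)$. Differentiating (15) twice gives $\nabla^2\phi_I=(1-\chi_s)^{-1}J^\top D^2\chi\,J$. Thus $\nabla^2f_I=H_1+H_2$, where

$$H_1=\frac{\theta\psi'}{1-\chi_s}J^\top D^2\chi_1J,\qquad H_2=\psi''\,\nabla\phi_I\nabla\phi_I^\top+\frac{\theta\psi'}{1-\chi_s}J^\top D^2\chi_2J.$$

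If $\nu=0$, then $|\psi''|\le1$ and $0\le\psi'\le\min\{1,Cw\}$. By (14), both $\|\nabla f_I\|$ and $\|\nabla^2f_I\|$ are at most $1+C\theta$, as required.

If $\nu>0$, then $|\psi^{(j+1)}|\le Cw^{1+\nu-j}$ for $j=0,1,2$. Regard all quantities as functions of $(y,s)$. The factors $J$, $\nabla\phi_I$ and $(1-\chi_s)^{-1}$ are bounded, and their derivatives are $O(1/w)$. By (14),

$$\|H_i\|\le C\rho_i^\nu,\qquad\|DH_i\|\le C\rho_i^{\nu-1},\qquad\text{where }\rho_1=\tau,\ \ \rho_2=w(s).$$

These bounds make $H_i$ Hölder continuous. Take two points at distance $d$, and note that $\rho_i$ is $1$-Lipschitz. If $\rho_i\ge2d$ at one of them, then $\rho_i\ge d$ on the segment between them, and the derivative bound gives a difference of at most $Cd^\nu$. Otherwise the bound on $\|H_i\|$ gives the same conclusion. Hence the gradient, the Hessian and the Hölder constant of the Hessian are all bounded by a constant $C_1$. ∎

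The next lemma measures the effect of the altered layers.

**Lemma 5.** *Let $x_I(\cdot)$ be the trajectory of $f_I$ from $x^0$, and put $\delta_I=\theta\tau^{2+\nu}|I|$. There is $c_0>0$ such that, if*

$$2\delta_I\le\min\{\tau,\omega\},\qquad q_0\le c_0\theta,\qquad(1+C_0\theta)(m\tau+\Gamma)\le t\le T,\tag{17}$$

*then*

$$\|x_I(t)-x_\emptyset(t)\|\ge\frac{\theta\delta_I}{16q_0}.$$

***Proof.*** The level $s=\phi_I$ starts at $7+m\tau$ and decreases at rate $\psi'/\mu\le2$. So $Z=1$ on all levels reached by time $T$. Using $s$ as the parameter, we have

$$\frac{dy}{ds}=\frac{\chi_y(1-\chi_s)}{1+\chi_y^2}\in\Big[\frac{\chi_y}2,\,2\chi_y\Big],\qquad-\frac{dt}{ds}=\frac\mu{q(s)}.\tag{18}$$

Since $\chi_y\ge0$ and $s$ decreases, $y\le0$ throughout. In particular, $D\chi_1=0$ along the trajectory except in the layers $Q_i$ with $i\in I$.

*Step 1: the levels $s\ge7$.* Here $\chi_2$ vanishes near the trajectory. Let $-\delta$ be the value of $y$ at level $7$. In the altered layers $\chi_y\le\theta\tau^{1+\nu}$, so $\delta\le2\delta_I\le\tau$.

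On the middle half of each altered layer, the argument of $R$ in $\chi_1$ is therefore at least $1$, and $\chi_y=\theta\tau^{1+\nu}$. Hence

$$\tfrac14\delta_I\le\delta\le2\delta_I\le\omega.\tag{19}$$

Moreover, $|\mu-1|\le C\theta\tau^{1+\nu}$ in the altered layers, and $\mu=1$ elsewhere on this part of the trajectory. So $x_I$ and $x_\emptyset$ reach level $7$ at times differing by at most $C\delta_I$.

*Step 2: the levels $s\le7$.* Let $\xi$ solve the autonomous equation

$$\xi'=\frac{P-2}{1+P^2},\qquad P=\theta R'(\xi/\omega),$$

with $\xi(s)=-2s$ for $s\ge\omega/2$. Since $\xi'\le-1$, we have $\xi(s)\ge-s-\omega/2$ for $s\le\omega/2$. We claim that the trajectory is

$$y(s)=2s+\xi(s+\delta/2).\tag{20}$$

This curve has $y(7)=-\delta$ and $y'=P(1+2P)/(1+P^2)\ge0$, where $P$ is evaluated at $s+\delta/2$. So $y\le0$ for $s\le7$, and $\chi_1$ makes no contribution. Furthermore,

$$y-2s\le-2s\le-w(s)\quad(s\ge5\omega),\qquad y-2s\ge|s|-\omega\ge w(s)\quad(s\le-5\omega),$$

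while $w=\omega$ for $|s|\le5\omega$. In all three ranges, it follows that $\chi_y=P$ and $\chi_s=-2P$ along the curve. Thus (20) solves (18), which proves the claim. The trajectory $x_\emptyset$ is the case $\delta=0$.

Put $\mu_0(s)=(1+2P(s))^2/(1+P(s)^2)$. Then $\mu=\mu_0(s)$ along $x_\emptyset$, and $\mu=\mu_0(s+\delta/2)$ along $x_I$. The function $\mu_0$ equals $1$ for $s\ge\omega/2$. For $s\le-3\omega/2$ it equals

$$\mu_*=\frac{(1+2\theta)^2}{1+\theta^2}\ge1+4\theta.$$

The difference $\mu_0(s)-\mu_0(s+\delta/2)$ is supported in $[-2\omega,\omega/2]$, where $q=q_0$. Therefore

$$\int_{-7}^7\frac{\mu_0(s)-\mu_0(s+\delta/2)}{q(s)}\,ds=\frac{\delta(\mu_*-1)}{2q_0}\ge\frac{2\theta\delta}{q_0}.$$

Combining this with Step 1 and (19), $x_I$ reaches level $-7$ earlier than $x_\emptyset$ by a time

$$\Delta\ge\frac{\theta\delta_I}{2q_0}-C\delta_I\ge\frac{\theta\delta_I}{4q_0},$$

provided that $c_0$ is small enough.

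*Step 3: the final positions.* By (17) and (18), both trajectories have reached level $-7$ by time $t$. From then on, their levels decrease at the same constant rate $1/\mu_*\ge\frac12$. At time $t$ the levels thus differ by at least $\Delta/2$. At these points $\phi_I=\phi_\emptyset$, and $\phi_\emptyset$ is $2$-Lipschitz. The distance is therefore at least $\Delta/4$. ∎

We use the two lemmas as follows. Let $m\ge2N$, and run a deterministic algorithm on $f_\emptyset$, normalized as in Lemma 4(ii). Let $I$ index the layers that contain $\phi_\emptyset(x)$ for no query point $x$. Then $|I|\ge m/2$. By Lemma 4(i), the algorithm gives the same output for the normalized $f_I$.

Dividing a function by a constant slows its flow by that constant. Let $t$ be $T$ divided by the normalizing constant. If (17) holds, then on one of the two functions the error is at least

$$\frac{\theta\delta_I}{32q_0}\ge\frac{\theta^2m\tau^{2+\nu}}{64q_0}.\tag{21}$$

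This argument remains valid if a query returns derivatives of all orders.

### 4.2 Optimal error: Hölder Hessian case

**Theorem 4.** *Let $\nu\in(0,1]$, $p=1+1/\nu$ and $n\ge2$. There are $c,C,T_0>0$, depending only on $\nu$, such that for all $T\ge T_0$ and $N\ge1$,*

$$c\,T\min\Big\{1,\Big(\frac{T^p}N\Big)^{1+\nu}\Big\}\le E_\nu(N,T)\le C\,T\min\Big\{1,\Big(\frac{T^p}N\Big)^{1+\nu}\Big\}.$$

*For $N\ge T^p$, the upper bound is attained by Algorithm 1 with $\beta=\frac12$.*

***Proof.*** For $N<T^p$, the upper bound is the trivial one. For $N\ge T^p$, take $\ell=\lfloor N/2\rfloor$. If $T_0\ge12$, then $h\le3T/N\le\frac14$. Theorem 2 bounds the error by $CT^{p+1}(T/N)^{1+\nu}$. This is the stated bound, because $p+1+\nu=p(1+\nu)$.

For the lower bound, choose

$$\theta=\theta_0,\qquad t=\frac T{C_1},\qquad\omega=\Big(\frac At\Big)^{1/\nu},\qquad m=\max\{2N,\lceil t^p\rceil\},\qquad\tau=\frac t{4m}.$$

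Here $A\ge1$ is a constant so large that (16) gives $\Gamma\le t/4$. The third condition in (17) then holds. For large $T_0$, we also have $\omega\le\frac12$ and $q_0\le c_0\theta$. Finally, $\tau\le t^{-1/\nu}\le\omega$ and $2\delta_I\le\frac12\theta t\tau^{1+\nu}\le\tau$, so the first condition holds as well.

By (21), the error is at least $c\,t(\tau/\omega)^{1+\nu}$. Since

$$\frac\tau\omega=\frac{t^p}{4A^{1/\nu}m}\ge c\min\Big\{1,\frac{T^p}N\Big\},$$

the lower bound follows. ∎

**Remark 2.** For $\nu=1$, $T\ge T_0$ and $0<\epsilon<cT$, Theorem 4 says that $\Theta(T^{5/2}\epsilon^{-1/2})$ deterministic queries are necessary and sufficient for error $\epsilon$. For every $\nu$, it also shows that the power $T^p$ in Theorem 1 cannot be lowered.

No fixed $\beta\ne\frac12$ attains the bound of Theorem 4. To see this, take a convex member of $\mathcal P_\nu$ that equals $\gamma x_1^2/2$ near the origin, with $\gamma>0$ small. Algorithm 1 multiplies $x_1$ by

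$$(1-\gamma h+\beta\gamma^2h^2)^{T/h}=e^{-\gamma T}\big(1+(\beta-\tfrac12)\gamma^2Th+O(h^2)\big),$$

so its error at a fixed $T$ is of exact order $h$.

### 4.3 Optimal exponent: Lipschitz gradient case

**Theorem 5.** *Let $n\ge2$. There are absolute constants $c,C,T_0>0$ such that for all $T\ge T_0$ and $N\ge1$,*

$$c\min\Big\{1,\frac{e^{T/2-C\sqrt T}}N\Big\}\le E_0(N,T)\le\frac{60\,Te^{T/2}}N,\qquad E_0^{\rm ran}(N,T)\ge c\min\Big\{1,\frac{e^{T/2-C\sqrt T}}{N^2}\Big\}.$$

*Consequently, for $0<\epsilon<c$, the least number of deterministic queries that guarantees error $\epsilon$ on $\mathcal P_0$ is $\epsilon^{-1}e^{T/2+O(\sqrt T)}$.*

***Proof.*** If $N\ge12T$, the upper bound follows from Theorem 3 with $\ell=\lfloor N/2\rfloor$. Otherwise it follows from $E_0(N,T)\le T\le e^{T/2}$.

For the lower bounds, choose

$$\theta=T^{-1/2},\qquad t=\frac T{1+C_1\theta},\qquad\omega=e^{-T/2+A\sqrt T},\qquad\tau=\frac1m,$$

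where $2A=C_0+C_1+13$. For large $T_0$, we have $\theta\le\theta_0$ and $\omega\le\min\{c_0,\theta\}$. In particular, the second condition in (17) holds. By (16),

$$m\tau+\Gamma\le T-(2A-12)\sqrt T+\ln T+29\le T-(C_0+C_1)\sqrt T\le\frac t{1+C_0\theta},$$

which is the third condition. Note also that $\theta/\omega\ge e^{T/2-(A+1)\sqrt T}$.

For deterministic algorithms, take $m=\max\{2N,\lceil2\theta/\omega\rceil\}$. Then $2\delta_I\le2\theta/m\le\min\{\tau,\omega\}$. By (21), the error is at least

$$\frac\theta{64m\omega}\ge c\min\Big\{1,\frac\theta{N\omega}\Big\}.$$

For randomized algorithms, take $m=\max\{2N,\lceil\sqrt{2\theta/\omega}\,\rceil\}$. In the run on the normalized $f_\emptyset$, some layer $Q_i$ is queried with probability at most $N/m\le\frac12$. Let $I=\{i\}$. Then $2\delta_I=2\theta/m^2\le\min\{\tau,\omega\}$.

With the same random seed, the outputs for the two normalized functions agree with probability at least $\frac12$. By Lemma 5, the two expected errors sum to at least $\delta_I/(32\omega)$. One of them is therefore at least $c\min\{1,\theta/(N^2\omega)\}$. ∎

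## 5 Conclusion

This paper shows that the cost of following a pseudo-convex gradient flow with a bounded Lipschitz gradient depends sharply on the regularity of the Hessian. With a Hölder continuous Hessian, perturbations grow only polynomially in time. On the normalized class, for long horizons and $n\ge2$, the trapezoidal adjustment coefficient is then optimal among all deterministic algorithms, in both the step size and the horizon. With a Lipschitz gradient alone, the deterministic cost of a fixed small error is $e^{LT/2+O(\sqrt{LT})}$, and every coefficient in $[0,1]$ attains this exponent. The differential equation view of prediction-correction algorithms therefore holds over polynomially long times in the first case, and in the worst case only over logarithmically long times in the second.

Three questions remain open here: the exact rates for randomized algorithms, the optimal dependence on $L$ when $L^{1+\nu}$ is much larger than $MG^\nu$, and the optimal power of $T$ when the distance to a minimizer is held fixed.
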